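# The Cost of Sampling in Randomised List Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomised list decoding attains the random-coding exponent if its samples are exact. This paper bounds the time that a Markov chain on the messages needs to produce them. The bounds apply to every code of positive rate, over discrete memoryless channels with positive transition probabilities. They cover Metropolis chains with symmetric, output-independent proposals, and chains that preserve the sampling distribution on a fixed graph of subexponential degree. For binary inputs, a code of rate $R$ and maximal error probability $\varepsilon\to0$ has a message for which the mixing time from the worst start is typically at least $\varepsilon^{-cR^{3/2}}$, up to factors polynomial in the list size and the degree. For a single posterior sample, rates bounded away from capacity, and $\varepsilon$ decaying faster than polynomially but no faster than a fixed exponential, a construction matches this bound up to the constant $c$. The lower bound also holds for the posterior on the Gaussian channel. For uniform starts and any finite input alphabet, a fixed number of runs of subexponential length has error exponent zero.

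## I. Introduction

A randomised decoder draws its estimate from the posterior distribution of the message, or from a tilted version of it [2]–[5]. Miyamoto and Yang [1] introduced the list version, which makes $L$ independent draws. They showed that, for fixed $L$ and the matched metric, its random-coding exponent equals that of maximum-likelihood decoding.

Much of the appeal of such decoders is computational, since a sampling problem takes the place of an optimisation problem. Markov chain Monte Carlo decoders have been proposed for this reason [6], [7]. The exponents, however, are derived for exact samples. We ask whether the code and the chain can be designed together so that sampling is fast and the error probability remains exponentially small.

Slow convergence is known in particular models. Metastable states of sparse-graph codes are studied in [8], local optima in multi-antenna detection in [9], and planted cliques in [10]. For Gaussian additive models, Bandeira et al. [11] derive the failure of chains with geometrically short steps from a hardness condition on the prior. These results leave room for a specially designed code with specially designed moves. For *sequential* decoding, Jacobs and Berlekamp [12] excluded such an escape: whatever the tree code, the computation has at least a Pareto tail. We prove a converse of the same scope for Markov chain decoding. The code is arbitrary, and one move may change any number of code symbols.

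There are three main results, for channels with positive transition probabilities. First, for binary inputs, a small maximal error probability $\varepsilon$ itself forces slow mixing. For some message and typical noise, the time from the worst start is at least $\varepsilon^{-cR^{3/2}}$, up to factors polynomial in $L$ and in the degree of the chain. This holds at every temperature, and it gives a Pareto bound for every code. For the posterior, it extends to the Gaussian channel. Second, for binary inputs, $L=1$ and rates bounded away from capacity, the order $R^{3/2}\log(1/\varepsilon)$ of the logarithm of the time is attained, from super-polynomially small to exponentially small $\varepsilon$. Third, for any input alphabet, a fixed number of uniformly started chains of subexponential length and degree cannot have a positive error exponent, even under the average error criterion.

The main tool is a coupling in which one Gaussian vector is an exact noisy observation of each of two dependent messages (Lemma 9). One message is transmitted, and the other becomes a trap for the chain.

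Section II defines the samplers. Section III treats the worst-case start, and Section IV the uniform start.

## II. Preliminaries

### A. Notation

Logarithms are natural, $[t]_+:=\max\{t,0\}$, and $\mathrm{KL}$ denotes relative entropy. We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\mathbf 1$ for the all-one vector, and $\mathbb 1\{\cdot\}$ for an indicator. List sizes $L$ and times $T$ are positive integers.

### B. Problem Setup

Let $W$ be a discrete memoryless channel with at least two inputs, pairwise distinct rows, and $W(y|x)>0$ for all $x,y$. Put
$$\omega:=\max_{x,x',y}\log\frac{W(y|x)}{W(y|x')}\in(0,\infty).$$
A code is a family $(\mathbf x_1,\dots,\mathbf x_M)$ of words of length $n$. We always assume $M\ge e^{nR}$ with $R\in(0,1]$. The Hamming distance between $\mathbf x_m$ and $\mathbf x_{m'}$ is $\mathrm{dist}(m,m')$, and $\mathbb P_m$, $\mathbb E_m$ refer to the transmission of message $m$.

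Let $\ell_{\mathbf y}(m):=\log W^n(\mathbf y|\mathbf x_m)$. For an inverse temperature $\beta\ge0$, the decoder wishes to sample from
$$\pi_{\mathbf y}(m)\propto e^{\beta\ell_{\mathbf y}(m)}.$$
The case $\beta=1$ is the posterior. With $L$ exact independent samples, the maximal error probability is
$$\varepsilon(L):=\max_m\mathbb E_m\big[(1-\pi_{\mathbf Y}(m))^L\big].$$
Let $p^*(L)\le\varepsilon(L)$ be the least maximal error probability of the code over all decoders, randomised or not, that output at most $L$ messages.

A *sampler of degree* $D\ge1$ is a family of transition matrices $P_{\mathbf y}$ on the messages such that $\pi_{\mathbf y}P_{\mathbf y}=\pi_{\mathbf y}$ and
$$P_{\mathbf y}(m,m')\le K(m,m')\min\Big\{1,\frac{\pi_{\mathbf y}(m')}{\pi_{\mathbf y}(m)}\Big\},\qquad m\ne m'.\tag{1}$$
Here $K$ is a non-negative matrix that does not depend on $\mathbf y$, with all row and column sums at most $D$. There are two main examples.

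- A Metropolis chain with a symmetric proposal matrix independent of $\mathbf y$ has degree $1$, however dense that matrix is.
- Any chain that preserves $\pi_{\mathbf y}$ and moves along a fixed undirected graph of maximum degree $D$ has degree $D$. Take the adjacency matrix for $K$ and use $\pi_{\mathbf y}(m)P_{\mathbf y}(m,m')\le\pi_{\mathbf y}(m')$. This includes random-scan Gibbs sampling of the message bits. The chain need not be reversible, and its transition probabilities may depend on $\mathbf y$ in any way.

Let $h_T(m_0,m;\mathbf y)$ be the probability that the chain started at $m_0$ visits $m$ at one of the times $0,\dots,T$. The *search time* and the *mixing time* are
$$\tau_{\mathbf y}(m):=\min\big\{T:\min_{m_0}h_T(m_0,m;\mathbf y)\ge\tfrac12\big\},$$
$$t_{\rm mix}(\mathbf y):=\min\big\{T:\max_{m_0}\|P_{\mathbf y}^T(m_0,\cdot)-\pi_{\mathbf y}\|_{\rm TV}\le\tfrac14\big\},$$
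with $\min\emptyset=\infty$.

The model excludes changes of temperature during a run, move graphs built from $\mathbf y$, and searches through non-codewords. Some restriction is necessary, since expander codes have a positive exponent and are decoded in linear time by a search of the last kind [13].

### C. Classical Inequalities

By Hoeffding's inequality [14], a sum of $s$ independent variables, each confined to an interval of length $\lambda$, exceeds its mean by more than $us$ with probability at most $e^{-2u^2s/\lambda^2}$.

For laws $\mathbb P,\mathbb Q$ and an event $\mathcal E$, data processing gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$. Hence
$$\mathbb Q(\mathcal E)\ge\tfrac12\ \Longrightarrow\ \mathbb P(\mathcal E)\ge\tfrac14e^{-2\,\mathrm{KL}(\mathbb Q\|\mathbb P)}.\tag{2}$$

After $k\,t_{\rm mix}$ steps, a chain is within total variation $2^{-k}$ of its stationary law, from any start [15, Sec. 4.5].

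## III. Worst-Case Start

### A. Main Result and Discussion

The main result bounds the search time in terms of the best error probability that the code allows.

**Theorem 1 (Converse).** *Let $W$ have binary input. There is $c=c(W)\in(0,1/3]$ such that the following holds with $\gamma:=cR^{3/2}$. For every $L$, every code with $M\ge\max\{e^{nR},2L\}$, every $\beta\ge0$ and every sampler of degree $D$, some message $m$ satisfies*
$$\mathbb P_m\big(\tau_{\mathbf Y}(m)\le T\big)\le40\,DLT\,p^*(L)^{\gamma}\qquad\text{for all }T.\tag{3}$$

**Corollary 2 (Mixing time).** *Under the same assumptions, that message satisfies*
$$\mathbb P_m\big(t_{\rm mix}(\mathbf Y)\le T\big)\le2\varepsilon(L)+240\,DL^3T\,\varepsilon(L)^{\gamma}.\tag{4}$$

*Proof.* If $\pi_{\mathbf y}(m)\le1/(2L)$, then $(1-\pi_{\mathbf y}(m))^L\ge1/2$. So this event has probability at most $2\varepsilon(L)$. Outside it, a stretch of $2L\,t_{\rm mix}$ steps ends at $m$ with probability at least $1/(2L)-4^{-L}\ge1/(4L)$, from any start. The probability that $3L$ successive stretches all fail is at most $e^{-3/4}<1/2$. Thus $\tau_{\mathbf y}(m)\le6L^2t_{\rm mix}(\mathbf y)$, and (3) applies. ∎

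Suppose that $\varepsilon(L)\le e^{-nE}$ with $E>0$, that $L\le e^{n\lambda}$, and that $D=e^{o(n)}$. For the message in (4), the mixing time is then at least $e^{n(\gamma E-3\lambda-o(1))}$ with probability tending to one. This covers the fixed list sizes of [1], and exponential list sizes with small $\lambda$. The chain is slow on *typical* outputs, where exact sampling almost always succeeds.

The next consequence assumes nothing about the quality of the code. It is the counterpart of the Jacobs–Berlekamp bound.

**Corollary 3 (Pareto tail).** *Let $W$ have binary input. For every code with $M\ge e^{nR}$, every $\beta\ge0$, every sampler of degree $D$ and every $T\le M/8$,*
$$\max_m\mathbb P_m\big(\tau_{\mathbf Y}(m)>T\big)\ge(320\,DT^2)^{-1/\gamma}.$$

*Proof.* Call the left side $\delta$. A run of $T$ steps visits at most $T+1$ messages, so the set $\{m:\tau_{\mathbf y}(m)\le T\}$ has at most $2(T+1)\le4T$ elements. Using this set as a list gives $p^*(4T)\le\delta$. By (3), $1-\delta\le160DT^2\delta^\gamma$. The claim follows if $\delta\le1/2$, and is trivial otherwise. ∎

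The dependence of (4) on both the error probability and the rate has the right order.

**Theorem 4 (Achievability).** *Let $W$ have binary input, let $\beta=1$, and let $R_1$ be below capacity. There are $a,C_1>0$, depending only on $W$ and $R_1$, with the following property. Fix $R\in(0,R_1]$ and integers $b_n\le n$ with $b_n/\log n\to\infty$. For large $n$, there are a code with $M\ge e^{nR}$ and a Metropolis sampler of degree $1$ such that $\varepsilon(1)\le e^{-ab_n}$ and*
$$\min_m\mathbb P_m\Big(\max\{\tau_{\mathbf Y}(m),t_{\rm mix}(\mathbf Y)\}\le e^{C_1R^{3/2}b_n}\Big)\to1.$$

The proof is in Appendix A. To compare the two bounds, take a target $\varepsilon_n\ge e^{-an}$ that decays faster than every power of $n$. Consider all codes with $M\ge e^{nR}$ and $\varepsilon(1)\le\varepsilon_n$, and all posterior samplers of degree $1$. Let $T_n^*$ be the least $T$ for which some such pair has $\mathbb P_m(t_{\rm mix}(\mathbf Y)\le T)\ge1/2$ for every $m$. Corollary 2, and Theorem 4 with $b_n=\lceil a^{-1}\log(1/\varepsilon_n)\rceil$, give
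$$c\,R^{3/2}-o(1)\ \le\ \frac{\log T_n^*}{\log(1/\varepsilon_n)}\ \le\ \frac{C_1}{a}\,R^{3/2}+o(1).\tag{5}$$
Neither constant depends on $R\in(0,R_1]$. At low rates, therefore, a chain can keep a fixed error exponent while taking only $e^{O(R^{3/2})n}$ steps to search $e^{Rn}$ messages, and no code improves this order.

The converse also holds for Gaussian noise, as shown in Appendix B.

**Theorem 5 (Gaussian channel).** *Theorem 1 and Corollaries 2 and 3 hold with $\beta=1$ for the Gaussian channel with unit noise variance and real codewords satisfying $\|\mathbf x_m\|^2\le n\Gamma$. The constant $c$ then depends only on $\Gamma>0$.*

### B. Proof of Theorem 1

We construct a wrong message from which the chain is unlikely to escape. Lemmas 6–8 hold for any input alphabet and are used again in Section IV.

**Lemma 6.** *Suppose that $N\ge2L$ messages have codewords within distance $\rho$ of a word $\mathbf x$. Then every decoder of list size $L$ has error probability at least $e^{-\omega\rho}/2$, averaged over these messages.*

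*Proof.* Each of them satisfies $W^n(\mathbf y|\mathbf x_m)\ge e^{-\omega\rho}W^n(\mathbf y|\mathbf x)$, and every list omits at least $N-L\ge N/2$ of them. Sum over these messages and over $\mathbf y$. ∎

**Lemma 7.** *For every sampler, message $m$ and output $\mathbf y$,*
$$\frac1M\sum_{m_0}h_T(m_0,m;\mathbf y)\le\frac{2Te^{\beta\omega n}}M.$$

*Proof.* We have $1\le e^{\beta\omega n}\pi_{\mathbf y}(m_0)/\pi_{\mathbf y}(m)$. By stationarity, $\sum_{m_0}P^j_{\mathbf y}(m_0,m)\le e^{\beta\omega n}$ for each $j$. Sum over $j=0,\dots,T$. ∎

Lemma 7 will dispose of small $\beta$. For larger $\beta$ we use the following notion. Let $A\in(0,1]$ and $0<c_0\le\min\{1,1/\omega\}$. Let $U,V$ be random messages with a positive joint law $\Pi$, and let $\mathbf Y$ be a random output. We call $(U,V,\mathbf Y)$ a *decoy coupling of strength $A$* if
$$\Pi(m,v)\le M^{-2}e^{An/c_0}\qquad\text{for all }m,v,\tag{6}$$
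and if, for all $m,m'$ and $s=\mathrm{dist}(m,m')$,
$$\mathbb P\left(\ell_{\mathbf Y}(m')-\ell_{\mathbf Y}(m)>\frac1{c_0A}\Big[\log\frac{\Pi(m',V)}{\Pi(m,V)}\Big]_+-c_0\sqrt A\,s\ \middle|\ U=m\right)\le2e^{-c_0As}.\tag{7}$$
Both conditions remain true when $c_0$ is decreased.

Here $V$ plays the transmitted message and $U$ the decoy. The logarithmic term in (7) bounds what a move can gain from the signal. The term $c_0\sqrt A\,s$ is what it loses because the noise favours $U$. Comparing the factors $1/A$ and $\sqrt A$ produces the power $3/2$.

Given $d>0$ and $\Lambda\ge1$, call a message *crowded* if more than $\Lambda$ messages, itself included, lie within distance $2d$ of it.

**Lemma 8.** *Consider a decoy coupling of strength $A$, and a sampler of degree $D$ with $\beta\ge A$. Put $t:=c_0^2A^{3/2}d/2$. There is a function $F\ge0$ such that $h_T(m,v;\mathbf y)\le T\,F(m,v,\mathbf y)$ for all $T,v,\mathbf y$ and all uncrowded $m$, and*
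$$\mathbb E\big[F(U,V,\mathbf Y)\,\mathbb 1\{U\text{ uncrowded}\}\big]\le4\Lambda De^{-t}+\Lambda e^{An/c_0}/M.\tag{8}$$

*Proof.* Let $B(m):=\{m':\mathrm{dist}(m,m')\le d\}$. For uncrowded $m$, define
$$K'(m,m''):=\mathbb 1\{m''\notin B(m)\}\sum_{m'\in B(m)}K(m',m''),$$
and put $K'(m,\cdot):=0$ for crowded $m$. The row sums of $K'$ are at most $\Lambda D$. So are its column sums: the uncrowded messages $m$ whose ball contains a given $m'$ lie within $2d$ of one another, so there are at most $\Lambda$ of them. Set
$$F(m,v,\mathbf y):=\mathbb 1\{v\in B(m)\}+\sum_{m''}K'(m,m'')\min\Big\{1,\frac{\pi_{\mathbf y}(m'')}{\pi_{\mathbf y}(m)}\Big\}.\tag{9}$$

Stationarity gives $P^j_{\mathbf y}(m,m')\le\min\{1,\pi_{\mathbf y}(m')/\pi_{\mathbf y}(m)\}$. With (1), this yields, for $m'\ne m''$,
$$P^j_{\mathbf y}(m,m')P_{\mathbf y}(m',m'')\le K(m',m'')\min\Big\{1,\frac{\pi_{\mathbf y}(m'')}{\pi_{\mathbf y}(m)}\Big\}.$$
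To reach $v\notin B(m)$, the chain must leave $B(m)$. Summing over $0\le j<T$, $m'\in B(m)$ and $m''\notin B(m)$ proves $h_T\le TF$.

By (6), the first term of (9) contributes at most $\Lambda e^{An/c_0}/M$ to (8). For the second term, we distinguish three cases for each $m''$.

(i) $\Pi(m'',V)>e^t\,\Pi(U,V)$. By the bound on column sums, these terms contribute at most
$$e^{-t}\sum_{m,v,m''}K'(m,m'')\,\Pi(m'',v)\le\Lambda De^{-t}.$$

(ii) The event in (7) occurs for the pair $(U,m'')$. Since $s>d$, the bound on row sums gives a contribution of at most $2\Lambda De^{-c_0Ad}\le2\Lambda De^{-t}$.

(iii) Neither occurs. Then
$$\ell_{\mathbf Y}(m'')-\ell_{\mathbf Y}(U)\le\frac t{c_0A}-c_0\sqrt A\,d=-\tfrac12c_0\sqrt A\,d.$$
As $\beta\ge A$, the ratio in (9) is at most $e^{-t}$. These terms contribute at most $\Lambda De^{-t}$. ∎

It remains to build a decoy coupling in which $\mathbf Y$ is *exactly* a channel output for $V$. This is the difficult point. Simply biasing the noise towards $U$ can change its law by a relative entropy of order $An$, which would say nothing about typical outputs. The next lemma avoids any such change. Its ingredients are the Hubbard–Stratonovich transformation [16] and the exchangeability of conditionally independent samples, known in statistical physics as the Nishimori identity [17].

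**Lemma 9.** *Let $\mathbf x_1,\dots,\mathbf x_M\in\mathbb R^n$, let $A>0$, and let $\alpha(1),\dots,\alpha(M)>0$. Suppose that $(U,V)$ has law*
$$\Pi(m,v)\propto\alpha(m)\alpha(v)\,e^{A\langle\mathbf x_m,\mathbf x_v\rangle}.\tag{10}$$
*Then one can define a random vector $\mathbf Z$, jointly with $(U,V)$, such that $\mathbf Z-\sqrt A\,\mathbf x_U$ is standard Gaussian and independent of $U$, and $\mathbf Z-\sqrt A\,\mathbf x_V$ is standard Gaussian and independent of $V$.*

*Proof.* Let $\mathbf G:=\sqrt A(\mathbf x_U+\mathbf x_V)+\mathbf N$, where $\mathbf N$ is an independent standard Gaussian vector. When the Gaussian density is expanded, its cross term cancels the interaction in (10). The joint density of $(U,V,\mathbf G)$ is therefore proportional to
$$e^{-\|\mathbf g\|^2/2}f_{\mathbf g}(m)f_{\mathbf g}(v),\qquad f_{\mathbf g}(m):=\alpha(m)\,e^{\sqrt A\langle\mathbf g,\mathbf x_m\rangle-A\|\mathbf x_m\|^2/2}.$$
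Thus $U$ and $V$ are independent and identically distributed given $\mathbf G$. Draw a third conditionally independent copy $\tilde U$, and put
$$\mathbf Z:=\mathbf G-\sqrt A\,\mathbf x_{\tilde U}.$$
The triple $(U,\tilde U,\mathbf G)$ has the law of $(U,V,\mathbf G)$. Hence $\mathbf Z-\sqrt A\,\mathbf x_U=\mathbf G-\sqrt A(\mathbf x_U+\mathbf x_{\tilde U})$ is standard Gaussian and independent of $U$. The same argument with $(\tilde U,V,\mathbf G)$ gives the claim for $V$. ∎

**Lemma 10.** *Let $W$ have binary input. There is $c_0=c_0(W)>0$ such that every code has, for every $A\in(0,1]$, a decoy coupling of strength $A$ in which $\mathbf Y$ has law $W^n(\cdot|\mathbf x_V)$ given $V$.*

*Proof.* Label the inputs $\pm1$, and put $\psi(y):=\frac12\log\frac{W(y|1)}{W(y|-1)}$. Then $|\psi|\le\omega/2$ and
$$\ell_{\mathbf y}(m')-\ell_{\mathbf y}(m)=\sum_i(x_{m',i}-x_{m,i})\,\psi(y_i).$$
Let $\mu_x=\bar\mu+\Delta x$ and $\sigma_x^2$ be the mean and variance of $\psi$ under $W(\cdot|x)$. The rows are distinct and positive, so $\mu_1>0>\mu_{-1}$. Hence $\Delta>0$ and $\sigma^2_{\pm1}>0$. Define
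$$\kappa:=\min\Big\{\frac\Delta2,\frac{\sigma_1^2}{2\omega},\frac{\sigma_{-1}^2}{2\omega}\Big\},\qquad\theta:=\mathbb P\big(|\mathcal N(0,1)|\le\sqrt A\big),\qquad\Delta':=\Delta-\kappa\theta.$$
We have $\sqrt A/3\le\theta\le1$ and $\Delta/2\le\Delta'\le\Delta$.

Apply Lemma 9 with $\alpha(m)=\exp(A\bar\mu\langle\mathbf 1,\mathbf x_m\rangle/\Delta')$. The logarithm of the right side of (10) has absolute value at most $An(1+2\omega/\Delta)$. So (6) holds if $c_0\le(2+4\omega/\Delta)^{-1}$.

Let $S_i:=\mathrm{sign}(Z_i)$. Given $U$ alone, the $S_i$ are independent with means $\theta x_{U,i}$. Given $V$ alone, they are independent with means $\theta x_{V,i}$. Given $(U,V,\mathbf Z)$, draw the $Y_i$ independently, with law
$$W(y|x)\Big[1+\kappa(S_i-\theta x)\frac{\psi(y)-\mu_x}{\sigma_x^2}\Big],\qquad x=x_{V,i}.\tag{11}$$
This sums to one, and it is non-negative by the choice of $\kappa$. Averaging over the signs given $V$ shows that $\mathbf Y$ has law $W^n(\cdot|\mathbf x_V)$.

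Under (11), the mean of $\psi(Y_i)$ is $\bar\mu+\Delta'x_{V,i}+\kappa S_i$. Condition on $U=m$, and let $\mathcal I$ be the set of the $s$ positions where $\mathbf x_{m'}$ and $\mathbf x_m$ differ. By the choice of $\alpha$,
$$\ell_{\mathbf Y}(m')-\ell_{\mathbf Y}(m)=\frac{\Delta'}A\log\frac{\Pi(m',V)}{\Pi(m,V)}-2\kappa\sum_{i\in\mathcal I}x_{m,i}S_i+\Xi.\tag{12}$$
Given $(U,V,\mathbf Z)$, the remainder $\Xi$ is a sum of $s$ independent centred variables, each in an interval of length $2\omega$. Hoeffding's inequality gives
$$\mathbb P\Big(\sum_{i\in\mathcal I}x_{m,i}S_i<\frac{\theta s}2\ \Big|\ U=m\Big)\le e^{-\theta^2s/8},$$
$$\mathbb P\Big(\Xi>\frac{\kappa\theta s}2\ \Big|\ U=m\Big)\le e^{-\kappa^2\theta^2s/(8\omega^2)}.$$
Outside these two events, the last two terms of (12) sum to at most $-\kappa\theta s/2$. So (7) holds if, in addition,
$$c_0\le\min\{1/\omega,\ 1/\Delta,\ \kappa/6,\ 1/72,\ \kappa^2/(72\omega^2)\}.\qquad∎$$

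We can now prove the theorem. Take $c_0$ from Lemma 10, and set
$$A:=\frac{c_0R}2,\qquad c:=\min\Big\{\frac13,\ \frac{c_0^2(c_0/2)^{3/2}}{4\omega}\Big\},\qquad p:=p^*(L).$$
If $p\ge1/4$, then (3) is trivial. Otherwise, define $d>0$ by $e^{-2\omega d}=4p$. Lemma 6, applied to the whole code, gives $p\ge e^{-\omega n}/2$, so $d\le n/2$. With $\rho=2d$, it shows that fewer than $2L$ messages lie within $2d$ of any message. Hence no message is crowded for $\Lambda=2L$. The quantities in Lemma 8 satisfy
$$e^{An/c_0}/M\le e^{-nR/2}\le e^{-t}\le(4p)^\gamma\le2p^\gamma.\tag{13}$$

Suppose first that $\beta<A$. By Lemma 7, (13) and $\omega\le1/c_0$, for every $m$ and $\mathbf y$ some start has $h_T\le4Tp^\gamma$. Whenever the right side of (3) is below one, its left side is therefore zero.

Suppose now that $\beta\ge A$. Lemmas 8 and 10, with (13), give
$$\mathbb E[F(U,V,\mathbf Y)]\le20DL\,p^\gamma.$$
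Choose $m$ such that the same bound holds conditionally on $V=m$. Under this conditioning, $\mathbf Y$ is a true channel output for $m$. If $\tau_{\mathbf Y}(m)\le T$, then $h_T(U,m;\mathbf Y)\ge1/2$, and so $F(U,m,\mathbf Y)\ge1/(2T)$. Markov's inequality yields (3). ∎

*Remark 1.* For a linear code on the binary symmetric channel, $\bar\mu=0$ and the marginals of (10) are uniform. Then (3) and (4) also hold for a uniformly chosen message.

*Remark 2.* Take $L=\beta=1$, and let $K$ be the adjacency matrix of any graph of maximum degree $D$ on the messages. In the proof above, $B(m)=\{m\}$. Thus $F<1$ implies that $U\ne V$ and that $U$ is more likely than all its neighbours. For some transmitted message, the likelihood therefore has a false strict local maximum with probability at least $1-20D\,p^*(1)^\gamma$. This obstructs gradient-like decoding [18] and greedy graph search [19] from arbitrary starts, whatever the graph, even under typical noise.

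## IV. Uniform Start

### A. Main Result and Discussion

Theorem 1 concerns an unfavourable start and an unfavourable message. Now let both be uniform and independent, and allow any finite input alphabet. Define
$$q(T):=\frac1{M^2}\sum_{m_0,m}\mathbb E_m\big[1-h_T(m_0,m;\mathbf Y)\big].$$
This is the average error probability of the decoder that lists *every* message the chain visits.

**Theorem 11.** *There are $c_2,C_2>0$, depending only on $W$, with the following property. Consider any code with $M\ge e^{nR}$, any $\beta\ge0$ and any sampler of degree $D$. If $\xi:=\log(128DT^2)$ satisfies $\xi\le c_2R^{5/2}n$, then*
$$q(T)\ge\tfrac18\exp\big(-C_2\,n^{3/5}\xi^{2/5}\big).\tag{14}$$

**Corollary 12 (Zero exponent).** *Fix $R$ and $L$, and let $\log(DT)=o(n)$. Suppose that a decoder runs $L$ independent copies of a sampler of degree $D$ for $T$ steps, from independent uniform starts, and outputs only visited messages. Then its average error probability is at least $e^{-o(n)}$, for every sequence of codes with $M\ge e^{nR}$.*

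*Proof.* Given the message and the output, the runs miss independently. By Jensen's inequality, they all miss with probability at least $q(T)^L$. Apply (14). ∎

This should be compared with [1, Cor. 2], where $L$ exact posterior samples attain the random-coding exponent. Replacing them by $L$ runs of subexponential length and degree from uniform starts reduces the exponent to zero. We do not claim that the power $3/5$ in (14) is optimal.

### B. Proof of Theorem 11

Here a change of measure is affordable, so a simpler coupling suffices. Let $\bar\ell(m,v):=\mathbb E_v[\ell_{\mathbf Y}(m)]$. For $A\in(0,1]$, define a law $\mathbb Q$ as follows. The message $V$ is uniform, and
$$\mathbb Q(U=m\mid V=v)\propto e^{A\bar\ell(m,v)}.$$
Given $(U,V)$, the $Y_i$ are independent with laws
$$(1-\sqrt A)\,W(\cdot|x_{V,i})+\sqrt A\,W(\cdot|x_{U,i}).$$

We check that this is a decoy coupling. For fixed $v$, the values $\bar\ell(m,v)$ differ by at most $\omega n$. So $\Pi\le M^{-2}e^{A\omega n}$, which gives (6). Let $\delta>0$ be the least relative entropy between two distinct rows of $W$. Given $U=m$ and $V$, the mean of $\ell_{\mathbf Y}(m')-\ell_{\mathbf Y}(m)$ is at most
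$$\frac{1-\sqrt A}A\log\frac{\Pi(m',V)}{\Pi(m,V)}-\sqrt A\,\delta s.$$
By Hoeffding's inequality, the mean is exceeded by more than $\sqrt A\,\delta s/2$ with probability at most $e^{-A\delta^2s/(8\omega^2)}$. Thus (7) holds with
$$c_0:=\min\Big\{\frac\delta2,\ \frac{\delta^2}{8\omega^2},\ \frac1{\omega+e^\omega}\Big\}.$$

Let $\mathbb P$ be the true law, under which $U,V$ are independent and uniform and $\mathbf Y$ is the channel output for $V$. The $\chi^2$-divergence between two rows of $W$ is at most $e^\omega$. Each mixture above therefore has $\chi^2$-divergence, and hence relative entropy, at most $Ae^\omega$ from $W(\cdot|x_{V,i})$. By the chain rule,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le An(\omega+e^\omega)\le An/c_0.\tag{15}$$
This is unchanged if both laws are extended by a run of the sampler from $U$.

Choose
$$A:=\Big(\frac{2\xi}{c_0^2n}\Big)^{2/5},\qquad d:=An,\qquad\Lambda:=4T,\qquad c_2:=\frac{c_0^2}2\Big(\frac{c_0}2\Big)^{5/2}.$$
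Then $t=\xi$ in Lemma 8. The hypothesis on $\xi$ gives $A\le c_0R/2$ and $e^{An/c_0}/M\le e^{-nR/2}\le e^{-\xi}$. If $\beta<A$, Lemma 7 gives $q(T)\ge1-2Te^{-\xi}\ge1/2$. So assume $\beta\ge A$.

*Case $\mathbb Q(U\text{ crowded})\le1/4$.* By Lemma 8, the $\mathbb Q$-probability that $U$ is uncrowded and the run visits $V$ is at most $20DT^2e^{-\xi}<1/4$. The run therefore misses $V$ with $\mathbb Q$-probability at least $1/2$. By (2) and (15),
$$q(T)\ge\tfrac14e^{-2An/c_0}.$$

*Case $\mathbb Q(U\text{ crowded})>1/4$.* By (6), a fraction at least $\frac14e^{-An/c_0}$ of the messages is crowded. Choose as centres a maximal set of crowded messages at pairwise distances greater than $4d$. Their balls of radius $2d$ are disjoint. Attach each crowded message outside these balls to a centre within distance $4d$.

This gives disjoint groups that cover the crowded messages. Each group has more than $4T$ members, all within $4d$ of its centre. The visited messages form a list of size at most $2T$, so Lemma 6 applies to each group:
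$$q(T)\ge\tfrac18e^{-An/c_0-4\omega An}.$$

In both cases $q(T)\ge\frac18e^{-5An/c_0}$. This is (14) with $C_2=5c_0^{-1}(2/c_0^2)^{2/5}$. ∎

## Appendix

### A. Proof of Theorem 4

Throughout, $R$ is fixed and $n$ is large. Put $J:=\lfloor n/b_n\rfloor$ and $b:=\lfloor n/J\rfloor$, so that $b_n\le b\le2b_n$ and $J(b+1)\ge n$. The code is a product of $J$ copies of a block code of length $b$, with any remaining positions held constant. A block message is a tuple of $k$ digits, each taking $Q:=\lceil e^{(b+1)R/k}\rceil$ values. Hence $M\ge e^{nR}$.

We choose $k$, independent of $n$, with $R/k\le C'R^{3/2}$, and a block code with the following two properties. The constants $a,C'$ depend only on $W$ and $R_1$, while $\eta>0$ may depend on $R$.

(a) One posterior sample has maximal error probability at most $e^{-2ab}$.

(b) For each transmitted tuple, the following holds with probability at least $1-e^{-\eta b}$. For every $j$ and every tuple $u$ whose $j$th digit is correct, the $Q-1$ tuples obtained by changing that digit have total likelihood at most $e^{-\eta b}$ times that of $u$.

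The construction depends on a small threshold $R_2=R_2(W)>0$, fixed in the second case.

*Case $R\ge R_2$.* Take $k=1$, so that $R/k\le R^{3/2}/\sqrt{R_2}$. Below capacity the random-coding exponent is positive [20, Ch. 5]. So there are $2Q$ codewords with average maximum-likelihood error probability at most $e^{-bE}$, where $E=E(W,R_1)>0$. Posterior sampling at most doubles this error, because $1-\sum_m\pi(m)^2\le2(1-\max_m\pi(m))$; see also [5].

Keep the better half of the codewords. Deleting the others only raises their posterior probabilities, so the maximal error is at most $4e^{-bE}$. This gives (a) for $a\le E/3$. Markov's inequality then gives (b) with $\eta=a/2$.

*Case $R<R_2$.* With the notation of Lemma 10, put
$$\hat\psi:=\frac{2\psi}\omega\in[-1,1],\qquad\hat\Delta:=\frac{2\Delta}\omega\le1,\qquad\zeta:=4\sqrt R,\qquad k:=\Big\lfloor\frac{\hat\Delta}{16\zeta}\Big\rfloor.$$
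Take $R_2$ small enough that $16\zeta\le\hat\Delta$. Then $k\ge\hat\Delta/(32\zeta)$, so $R/k\le128R^{3/2}/\hat\Delta$.

Encode each digit in its own segment of length $\lfloor b/(2k)\rfloor$. Encode the whole tuple in one further segment of length $\lfloor b/2\rfloor$, and hold unused positions constant. A segment of length $s$ needs at most $e^{3Rs}$ words. We choose them so that
$$|\langle\mathbf x,\mathbf 1\rangle|\le\zeta s,\qquad|\langle\mathbf x,\mathbf x'\rangle|\le\zeta s$$
for every word and every pair of differently indexed words. This is possible because, for independent uniform words, each of the at most $e^{6Rs}$ conditions fails with probability at most $2e^{-8Rs}$.

Call $\sum_ix_i\hat\psi(Y_i)$ the *score* of a word in its segment. A wrong word has mean score of absolute value at most $\zeta s$. The transmitted word has mean score at least $(\hat\Delta-\zeta)s$. By Hoeffding's inequality, all scores in the segment are within $\zeta s$ of their means, except with probability $2e^{-5Rs}$.

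Suppose that this holds in all $k+1$ segments. Changing a correct digit to a wrong value lowers the score of its own segment by at least
$$(\hat\Delta-4\zeta)\Big\lfloor\frac b{2k}\Big\rfloor\ge6\zeta b-1.$$
In the last segment the new word is wrong, so that score rises by at most $4\zeta\lfloor b/2\rfloor\le2\zeta b$. The total score thus falls by at least $2\zeta b$, and the log-likelihood by at least $\omega\zeta b=4\omega\sqrt R\,b$. Since $Q\le e^{2Rb}$, property (b) follows for some $\eta>0$ if $R_2\le\omega^2$.

The last segment keeps distinct codewords at distance at least $b/5$. Let $z:=\sum_y\sqrt{W(y|1)W(y|-1)}<1$. We have
$$1-\pi(m)\le\sum_{m'\ne m}\sqrt{\pi(m')/\pi(m)}.$$
Taking expectations bounds the maximal sampling error by $Q^kz^{b/5}\le e^{2Rb}z^{b/5}$. For small enough $R_2$, this is at most $z^{b/10}$. So (a) holds with $a$ independent of $R$.

*The sampler.* The posterior factorises over the blocks, so (a) gives $\varepsilon(1)\le Je^{-2ab}\le e^{-ab_n}$. The full message has $N:=Jk$ digits. The Metropolis chain picks a uniform digit and proposes a uniform value for it. This proposal is symmetric.

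With probability at least $1-Je^{-\eta b}\to1$, the event in (b) holds in every block. On that event, a proposal of the correct value is always accepted. Also, each step spoils a correct digit with probability at most $e^{-\eta b}/Q$.

Let $T:=\lceil NQ\log(16N)\rceil$. The probability that some digit is never offered its correct value in $T$ steps is at most $Ne^{-T/(NQ)}\le1/16$. The probability that some correct digit is spoiled is at most $Te^{-\eta b}/Q\to0$. Hence, from any start, the chain is at the transmitted message $m$ at time $T$ with probability at least $7/8$.

By stationarity, $\pi_{\mathbf y}(m)\ge7/8$ as well. So both $\tau_{\mathbf y}(m)$ and $t_{\rm mix}(\mathbf y)$ are at most $T$. Finally,
$$\log T\le(b+1)R/k+O(\log n)\le3C'R^{3/2}b_n.\qquad∎$$

### B. Proof of Theorem 5

Use $\mathrm{dist}(m,m'):=\|\mathbf x_m-\mathbf x_{m'}\|^2$, and note that $\ell_{\mathbf y}(m)=-\|\mathbf y-\mathbf x_m\|^2/2$ up to a constant. Apply Lemma 9 with $\alpha(m)=e^{-A\|\mathbf x_m\|^2/2}$, so that $\Pi(m,v)\propto e^{-A\,\mathrm{dist}(m,v)/2}$. Put
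$$\mathbf Y:=\mathbf Z+(1-\sqrt A)\,\mathbf x_V.$$
Given $V$, this is exactly the Gaussian channel output. Given $U=m$, the vector $\mathbf N':=\mathbf Z-\sqrt A\,\mathbf x_m$ is standard Gaussian. With $s=\mathrm{dist}(m,m')$,
$$\ell_{\mathbf Y}(m')-\ell_{\mathbf Y}(m)=\frac{1-\sqrt A}A\log\frac{\Pi(m',V)}{\Pi(m,V)}-\frac{\sqrt A\,s}2+\langle\mathbf x_{m'}-\mathbf x_m,\mathbf N'\rangle.$$
The last term exceeds $\sqrt A\,s/4$ with probability at most $e^{-As/32}$. Also, $\Pi\le M^{-2}e^{2An\Gamma}$. So (6) and (7) hold with $c_0:=\min\{1/32,\,1/(2\Gamma)\}$.

Lemma 6 is replaced by the following observation. Suppose that $2L$ codewords lie within squared distance $\rho$ of a point $\mathbf x$. When $\mathbf x$ is the channel input, one of their messages is omitted from the list with probability at least $1/2$. The relative entropy between the two output laws is at most $\rho/2$. By (2), that message has error probability at least $e^{-\rho}/4$.

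Let $p:=p^*(L)$. Taking $\mathbf x=\mathbf 0$ gives $p\ge e^{-n\Gamma}/4$. We may assume $p<1/8$, since (3) is otherwise trivial. Put $d:=\log(1/(8p))\le n\Gamma$. Then every ball $B(m)$ has fewer than $2L$ messages.

In Lemma 8, crowding was used only to bound the size of a ball and the number of balls containing a given message. Both are now less than $2L$, because $\mathrm{dist}$ is symmetric. So that lemma holds with $\Lambda=2L$ and with all messages regarded as uncrowded.

Take $A:=c_0R/2\le1=\beta$ and $c:=\min\{1/3,\ c_0^2(c_0/2)^{3/2}/2\}$. Then
$$e^{An/c_0}/M\le e^{-nR/2}\le e^{-t}\le(8p)^\gamma\le2p^\gamma.$$
This replaces (13), and the last paragraph of the proof of Theorem 1 gives (3). The proofs of Corollaries 2 and 3 use no other property of the channel. ∎
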